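# The Worst-Case Number of Newton–Raphson Iterations for a Smooth Quantile Estimator from Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smooth quantile estimator of Padgett and Thombs (1988) solves $F_n(x)=p$, where $F_n$ is a kernel-smoothed product-limit estimator. It is computed by the Newton–Raphson method started at the product-limit quantile. The number of iterations needed to reach $|F_n(x)-p|\le\varepsilon$ is studied here in the worst case over all samples, sample sizes, bandwidths and levels. For every symmetric log-concave kernel this number is at most $(2+o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$. It is asymptotic to $2\log_2(1/\varepsilon)$ for the uniform kernel, and to $\log(1/\varepsilon)$ for the normal, logistic and Laplace kernels. For the triangular and Epanechnikov kernels it is asymptotic to $\log_\varphi(1/\varepsilon)$, where $\varphi$ is the golden ratio. For the biweight and triweight kernels, upper and lower bounds within four percent of each other are obtained.

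*Key words:* Right-censoring; Smooth quantiles; Newton–Raphson method; Iteration complexity; Log-concave kernels.

## 1. INTRODUCTION

Percentiles of a lifetime distribution often have to be estimated from censored observations. One way to obtain a smooth estimate is to invert a kernel estimator $F_n$ of the distribution function. This was proposed for complete samples by Nadaraya (1964) and for right-censored samples by Padgett and Thombs (1988). The estimate has no closed form, and bootstrap selection of the bandwidth requires it to be computed many times. One example of Padgett and Thombs involves 30 bandwidths, 41 levels and 300 resamples.

Padgett and Thombs used the triangular kernel and suggested the Newton–Raphson method with the product-limit (PL) quantile as starting value. They reported rapid convergence in all of their computations. It is not clear how far such behavior can be guaranteed. The derivative $f_n$ of $F_n$ may have many modes and may vanish on intervals, and the constants in the usual theorem on quadratic convergence depend on the sample. The question considered here is how many iterations the least favorable sample requires.

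Several related results are available. Clarke (1986) described regions of convergence for location M-estimators in large samples. Giner and Smyth (2016) showed that the iteration for a quantile of a unimodal distribution converges when started at the mode, and Peri and Wunderlich (2026) safeguarded a quantile iteration by bisection. Kahan (1979) related convergence to the absence of cycles of period two. Thorlund-Petersen (2004) proved global convergence on an interval for sums of an increasing convex and an increasing concave function.

Global rates are known under other conditions. For concave functions, Radzik (1998) gave an inequality which forces the product of the residual and the slope to decrease geometrically (see also Lemma 3.1 of Dadush, Koh, Natura and Végh, 2020). Karimireddy, Stich and Jaggi (2018) obtained linear rates when, in the present terms, ratios of values of $f_n$ are bounded. Neither condition holds for kernel estimates uniformly over samples.

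In this paper the worst-case number of iterations is bounded for all symmetric log-concave kernels, independently of the sample size. Its exact asymptotic value is found for most of the kernels in common use. No bound of this kind appears to have been published. The proofs use Radzik's inequality and, locally, a decomposition of the type studied by Thorlund-Petersen. The new ingredients are a bound on the number of times the iterates can cross the root, a sharpening of Radzik's inequality which produces the golden ratio, and the construction of least favorable samples.

The iteration is defined in Section 2 and the results are stated in Section 3. Particular kernels are compared in Section 4, and the proofs are given in the Appendix.

## 2. NOTATION AND PRELIMINARIES

Let $Z_1\le\dots\le Z_n$ be the ordered values of a right-censored sample, ties being allowed. Let $\hat F_n$ be the PL estimator of Kaplan and Meier (1958), with any remaining mass placed at $Z_n$. It assigns masses $s_j\ge0$, with $\sum s_j=1$, to the points $Z_j$. The PL quantile is $\hat Q_n(p)=\inf\{t:\hat F_n(t)\ge p\}$. No stochastic model for the lifetimes or the censoring will be needed.

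Unless otherwise stated, the kernel $K$ is a symmetric log-concave probability density. It is taken to be upper semicontinuous, so that the uniform kernel is positive at the endpoints of its support. Let $W$ be its distribution function and $\bar W=1-W$. The hazard rate $\eta=K/\bar W$ of a log-concave density is nondecreasing (see Barlow and Proschan, 1975).

For a bandwidth $h>0$ and real $x$, define

$$F_n(x)=\sum_{j=1}^n s_jW\Big(\frac{x-Z_j}{h}\Big),\qquad f_n(x)=\frac1h\sum_{j=1}^n s_jK\Big(\frac{x-Z_j}{h}\Big).\tag{2.1}$$

The estimator $x_n(p)$ solves $F_n(x)=p$. The iteration for computing it is

$$t_0=\hat Q_n(p),\qquad t_{k+1}=t_k-\frac{F_n(t_k)-p}{f_n(t_k)},\tag{2.2}$$

with no damping or other safeguard.

For $0<\varepsilon<1$, let $\tau$ be the first $k$ for which $|F_n(t_k)-p|\le\varepsilon$. Put $\tau=\infty$ if there is no such $k$ or if a division by zero occurs first. When $\tau$ is finite, $t_\tau$ solves the estimating equation exactly at a level within $\varepsilon$ of $p$. The quantity to be studied is

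$$T_K(\varepsilon)=\sup\tau,\tag{2.3}$$

where the supremum is over all $n$, all samples, all $h>0$ and all $0<p<1$.

The kernel is said to have *endpoint order* $\beta\ge0$ if its support is a finite interval $[-c,c]$ and

$$K(u)=(c-u)^\beta q(u)$$

on some interval $[c-\delta,c]$, where $q$ is positive and twice continuously differentiable. Logarithms without a subscript are natural, and $\varphi=(1+\sqrt5)/2$.

## 3. SOME WORST-CASE RESULTS

The first theorem gives one bound for the whole class of kernels.

**Theorem 1.** *Let $K$ be symmetric and log-concave, and let $M$ be the least positive integer with $M^M\ge\varepsilon^{-2}$. Then*

$$T_K(\varepsilon)\le 2\log_2(1/\varepsilon)+2M+3 .$$

Since $M=o(\log(1/\varepsilon))$, the first term dominates as $\varepsilon\to0$. The next theorem shows that its coefficient cannot be reduced in general, and that it can be reduced for kernels which vanish at least linearly at the ends of their support.

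**Theorem 2.** *Let $K$ be symmetric and log-concave with endpoint order $\beta$, and let $\varepsilon\to0$.*

*(i) If $\beta=0$, then $T_K(\varepsilon)\sim2\log_2(1/\varepsilon)$.*

*(ii) If $\beta=1$, then $T_K(\varepsilon)\sim\log_\varphi(1/\varepsilon)$.*

*(iii) If $\beta>1$, then $(2-o(1))\log(1/\varepsilon)\le T_K(\varepsilon)\le(1+o(1))\log_\varphi(1/\varepsilon)$.*

For the samples which give these lower bounds, the iteration has two slow phases. The residual first decreases geometrically until it is almost $\varepsilon$. One long step then crosses the root, the residual becomes large again, and the same slow progress is repeated from the other side. The upper bounds show that further crossings cannot produce a third such phase.

For smooth kernels of unbounded support there is only one slow phase.

**Theorem 3.** *Let $K$ be symmetric, log-concave and everywhere positive, and suppose that $\eta$ is Lipschitz on $[0,\infty)$. Then $T_K(\varepsilon)\sim\log(1/\varepsilon)$ as $\varepsilon\to0$.*

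## 4. SOME EXAMPLES AND COMPARISONS

Table 1 gives the constants for the usual kernels. The exact constant for $\beta>1$ is not determined here.

**TABLE 1.** Limiting Behavior of $T_K(\varepsilon)/\log(1/\varepsilon)$

| Kernel | Result | Constant |
|---|---|---|
| Normal, logistic, Laplace | Theorem 3 | $1$ |
| Biweight, triweight | Theorem 2(iii) | between $2$ and $1/\log\varphi$ |
| Triangular, Epanechnikov | Theorem 2(ii) | $1/\log\varphi=2.078\ldots$ |
| Uniform | Theorem 2(i) | $2/\log2=2.885\ldots$ |

By Theorem 1, a tolerance of $10^{-6}$ is met within 66 iterations for any of these kernels, for every sample and every bootstrap replicate. The least favorable samples depend on $\varepsilon$, so the lower bounds do not conflict with quadratic convergence for a fixed sample.

For a kernel supported on $[-c,c]$, bisection of the interval $\hat Q_n(p)\pm ch$ needs at most $\log_2(1/\varepsilon)+O(1)$ steps. The worst case of (2.2) is thus about $1.44$ times this bound for the triangular kernel and twice this bound for the uniform kernel.

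For complete samples and $p=1/2$, the equation $F_n(x)=p$ defines the location M-estimator with score $2W-1$ and fixed scale $h$. The upper bounds therefore apply to Huber's estimator (uniform kernel) and to the logistic maximum likelihood estimator of location, when the iteration starts at the median.

Log-concavity cannot be replaced by unimodality. Let $\Delta(u)=(1-|u|)_+$ and $K(u)=0.9\Delta(u)+0.005\Delta(u/20)$. Take $h=1$, $p=0.8$, and an uncensored sample with 799 observations at 49, one at 50 and 200 at 51. Then $t_0=50$, $t_1\approx54.87$ and $t_2\approx7.1$. Since $f_n$ vanishes outside $[29,71]$, the iteration breaks down.

## APPENDIX: PROOFS OF THEOREMS

Rescaling $K$ does not change $T_K$, so assume $K(0)=1$. For $u\ge0$ the relations $\eta\ge\eta(0)=2$ and $\bar W(u)\ge\frac12-u$ give

$$\bar W(u)\le K(u)/2,\qquad 1-2u\le K(u)\le1.\tag{A.1}$$

The letter $C$ denotes constants depending only on $K$.

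For the upper bounds, change location and scale so that $t_0=0$ and $h=1$. Let $\mu$ be the PL distribution, and write

$$R=F_n-p,\qquad f=f_n\le1,\qquad N(x)=x-R(x)/f(x).$$

The only property of the starting value that will be used is $\mu(-\infty,0)\le p\le\mu(-\infty,0]$. The case $R(0)=0$ is trivial, so by reflection it may be assumed that $R(0)<0$. Let $\xi>0$ be the smallest zero of $R$.

Split $\mu=\mu_-+\mu_+$, where $\mu_-$ has mass $p$ and is carried by $(-\infty,0]$, and $\mu_+$ is carried by $[0,\infty)$. Define

$$A(x)=\int\bar W(x-z)\,d\mu_-(z),\qquad a(x)=\int K(x-z)\,d\mu_-(z),\qquad B(x)=\int W(x-z)\,d\mu_+(z).$$

Then $R=B-A$, and $A\le a/2$ on $[0,\infty)$ by (A.1). Hence

$$0<|R(x)|\le A(x)\le a(x)/2\le f(x)/2,\qquad 0\le x<\xi.\tag{A.2}$$

An iterate is called *left* if $R<0$ there and *right* if $R>0$. The iteration is stopped if it meets a zero of $R$. A *left step* joins two left iterates, a *right step* joins two right iterates, and a *crossing* joins one of each. A left step from $x$ to $y$, of length $d=y-x$, satisfies

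$$|R(x)|=d\,f(x),\qquad |R(y)|=\int_x^y[f(x)-f(t)]\,dt.\tag{A.3}$$

Right steps satisfy the reflected relations. The step from $t_k$ to $t_{k+1}$ is said to be *counted* if $k+1<\tau$. Let $L_-$ and $L_+$ be the numbers of counted left and right steps.

**Lemma 1.** *On any closed interval $J$ of length at most $\frac12$, one can write $f=I+D$, where $I\ge0$ is nondecreasing and right-continuous and $D\ge0$ is nonincreasing.*

*Proof.* Let $s$ be the left endpoint of $J$. It suffices to decompose each function $K(x-z)$. If $z\le s$, this function is nonincreasing on $J$. If $z>s$, write

$$K(x-z)=\big[K(\min(x-z,0))-K(s-z)\big]+\big[K((x-z)_+)-1+K(s-z)\big].$$

The first bracket is nonnegative and nondecreasing, and it is right-continuous because $K$ is upper semicontinuous. The second is nonincreasing. It equals $K(s-z)$ for $x\le z$, and by (A.1) it is at least $1-2(x-s)\ge0$ for $x>z$. ///

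**Lemma 2.** *No division by zero occurs, and every step has length at most $\frac12$. The left iterates increase. The right iterates are nonincreasing and lie in $(\xi,\xi+\frac12]$. Moreover,*

$$\tau\le L_-+L_++2M+3.\tag{A.4}$$

*Proof.* If there is no crossing, the assertions follow from (A.2). Otherwise let $u_0,u_1,\dots$ be the successive left iterates from which a crossing is made. By (A.2), the interval $J=[u_0,N(u_0)]$ has length at most $\frac12$. Decompose $f$ on $J$ by Lemma 1, and put

$$I_*=I(\xi),\qquad D_*=D(\xi),\qquad P(u)=\int_u^\xi[I(t)-I(u)]\,dt.$$

For $u\in J$ with $u<\xi$, one has $f(u)\ge D_*$ and

$$f(u)\,[N(u)-\xi]=\int_u^\xi[f(t)-f(u)]\,dt\le P(u).\tag{A.5}$$

Taking $u=u_0$ shows that $I_*>0$. The right-continuity of $I$ then gives $P(u)<(\xi-u)I_*$. For $v\in J$ with $v>\xi$, one has $f(v)\ge I_*>0$ and

$$f(v)\,[\xi-N(v)]=\int_\xi^v[f(t)-f(v)]\,dt\le(v-\xi)D_*.\tag{A.6}$$

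Suppose that $u_j\in J$ is followed by right iterates $v_1>\dots>v_r$ in $J$, and then by a left iterate $u'$. Then $D_*>0$ by (A.6), and

$$\xi-u'\le(v_r-\xi)D_*/I_*\le P(u_j)/I_*<\xi-u_j.\tag{A.7}$$

Thus $u'>u_j$. If $u_{j+1}$ exists, then $u_{j+1}\ge u'$, and (A.5) and (A.7) give

$$N(u_{j+1})-\xi\le(\xi-u')I_*/D_*\le v_r-\xi.$$

By induction, all iterates from $u_0$ onward lie in $J$ and are ordered as stated.

To count the crossings, put $e_j=\xi-u_j$ and $\alpha_j=[I(u_{j+1})-I(u_j)]/I_*$, so that $\sum\alpha_j\le1$. By (A.7), $e_{j+1}\le P(u_j)/I_*<e_j$. Let $j\ge1$ and suppose that $u_{j+1}$ exists. Splitting the integrals $P(u_j)$ and $P(u_{j-1})$ at the points $u_j$ and $u_{j+1}$, and using $I(u_j)\ge\alpha_{j-1}I_*$, gives

$$e_{j+1}\le\alpha_j(e_j-e_{j+1})+(1-\alpha_{j-1})e_{j+1},$$

$$e_j\le\alpha_{j-1}(e_{j-1}-e_{j+1})+\alpha_j(e_j-e_{j+1})+e_{j+1}.$$

Applying the second inequality and then the first,

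$$(1-\alpha_j)(e_j-e_{j+1})e_{j+1}\le\alpha_{j-1}e_{j+1}(e_{j-1}-e_{j+1})\le\alpha_j(e_j-e_{j+1})(e_{j-1}-e_{j+1}).$$

Division by $e_j-e_{j+1}>0$ yields $e_{j+1}\le\alpha_je_{j-1}$. If $u_{M+1}$ exists, multiplication over $j=1,\dots,M$ and the arithmetic–geometric mean inequality give

$$e_{M+1}^2\le e_Me_{M+1}\le e_0e_1\prod_{j=1}^M\alpha_j\le M^{-M}\le\varepsilon^2.$$

Since $f\le1$, it follows that $|R(u_{M+1})|\le\varepsilon$. Hence at most $M+1$ crossings in each direction are counted. There are $\tau-1$ counted steps when $\tau\ge1$, which proves (A.4). ///

**Proof of Theorem 1.** For $0\le x\le\xi$, define

$$G(x)=a(x)-a(\xi)+\int_{[0,\xi]}K((x-z)_+)\,d\mu_+(z).$$

This function is nonnegative and nonincreasing. Since

$$\mu_+[0,\xi]\le2B(\xi)=2A(\xi)\le a(\xi),$$

it satisfies $G\le a\le f$. Also,

$$f(x)-G(x)=a(\xi)+\int_{[0,\xi]}[K(\min(x-z,0))-1]\,d\mu_+(z)+\int_{(\xi,\infty)}K(x-z)\,d\mu_+(z)$$

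is nondecreasing on $[0,\xi]$.

For a left step from $x$ to $y$, (A.3) now gives $|R(y)|\le d\,[G(x)-G(y)]$ and $d\,G(x)\le|R(x)|$. In particular $G(x)>0$, and Radzik's inequality holds with $G$ in place of the slope:

$$\frac{|R(y)|}{|R(x)|}+\frac{G(y)}{G(x)}\le1.$$

The product $|R|G$ is at most $\frac12$ and is nonincreasing along the left iterates. By the last inequality, each left step divides it by at least 4. At the $L$th left step, therefore,

$$R(y)^2\le|R(x)|\,d\,G(x)\le4^{-L}.$$

Hence $L_-\le\log_2(1/\varepsilon)$. After reflection, the same argument applies to the right steps, with the function $I$ on $J$ in place of $G$. Thus $L_+\le\log_2(1/\varepsilon)$, and (A.4) completes the proof. ///

Theorem 2 requires two further lemmas, one for each direction.

**Lemma 3.** *If $K$ has endpoint order $\beta\ge1$, then $L_\pm\le\frac12\log_\varphi(1/\varepsilon)+C$.*

*Proof.* The kernel is Lipschitz. Near $c$, $|K'(u)|$ equals $(c-u)^{\beta-1}$ times a positive continuously differentiable function. Hence there are numbers $c/2<b_1<b_2<c$ such that $e^{-\lambda u}|K'(u)|$ is positive and nonincreasing on $[b_1,c)$ for all large $\lambda$. Fix such a $\lambda$ with $K(b_2)+|K'(b_2)|/\lambda\le K(b_1)$, and define

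$$\kappa_0(u)=\begin{cases}|K'(b_2)|\,e^{\lambda(u-b_2)},&u<b_2,\\ |K'(u)|,&b_2\le u<c,\\ 0,&u\ge c.\end{cases}$$

Then $\kappa_0$ is bounded and $e^{-\lambda u}\kappa_0(u)$ is nonincreasing. Since $\kappa_0\le|K'|$ on $[b_1,c)$, the choice of $\lambda$ gives $\int_u^\infty\kappa_0\le K(u)$ for all $u\ge-b_1$. Furthermore, $K'\ge-C_1K$ almost everywhere on $(-\infty,b_2]$, for a constant $C_1$.

Because $A(c)=0$, the left iterates lie in $[0,c]$. On that interval put

$$\kappa(x)=\int_{z\le c/2}\kappa_0(x-z)\,d\mu(z),\qquad G(x)=\int_{z\le c/2}\int_{x-z}^\infty\kappa_0(u)\,du\,d\mu(z),$$

and let $\tilde\kappa(x)=e^{-\lambda x}\kappa(x)$. Then $G'=-\kappa$ almost everywhere, $G\le f$, and $\tilde\kappa$ is nonincreasing. Since $x-z<b_2$ whenever $z>c/2$, one also has $f'\ge-\kappa-C_1f$ almost everywhere on $[0,c]$. Consequently

$$f(t)\ge e^{-C_1(t-x)}f(x)-\int_x^t\kappa,\qquad 0\le x\le t\le c.$$

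For a left step, (A.3) then gives

$$|R(y)|\le C_1d\,|R(x)|+\int_x^y(y-t)\kappa(t)\,dt.\tag{A.8}$$

Suppose that $G(x)$ and $\tilde\kappa(x)$ are positive. Put

$$r_0=\frac{|R(y)|}{|R(x)|},\qquad r_1=\frac{G(y)}{G(x)},\qquad r_2=\frac{\tilde\kappa(y)}{\tilde\kappa(x)},\qquad \omega=\frac1{1+\sqrt{r_2}}.$$

Splitting the range of integration at $t=y-\omega d$ shows that

$$\int_x^y(y-t-\omega d)\,\tilde\kappa(t)\,dt\le\tfrac12d^2\big[(1-\omega)^2\tilde\kappa(x)-\omega^2\tilde\kappa(y)\big]=0.$$

The integral in (A.8) is therefore at most $e^{\lambda d}\omega d\,[G(x)-G(y)]$. Since $d\,G(x)\le|R(x)|$, it follows that $r_0\le C_1d+e^{\lambda d}\omega(1-r_1)$. Thus

$$r_0+r_1+r_0\sqrt{r_2}\le e^{Cd}.\tag{A.9}$$

Let $\rho=\varphi^{-2}$, which satisfies $\rho+\rho+\rho^{3/2}=1$. The arithmetic–geometric mean inequality with these three weights, applied to (A.9), gives

$$\Big(\frac{r_0}{\rho}\Big)^{\rho}\Big(\frac{r_1}{\rho}\Big)^{\rho}\Big(\frac{r_0\sqrt{r_2}}{\rho^{3/2}}\Big)^{\rho^{3/2}}\le e^{Cd}.$$

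Let $\Psi$ be the weighted geometric mean of $|R|$, $G$ and $\tilde\kappa$, with weights proportional to $\rho+\rho^{3/2}$, $\rho$ and $\frac12\rho^{3/2}$. It is bounded by a constant $C$ and is nonincreasing on $[0,\xi)$. The last inequality becomes

$$\Psi(y)\le\rho\,e^{Cd}\,\Psi(x).\tag{A.10}$$

Call a left step *slow* if $C_1d\le\rho/2$ and $|R(y)|>\rho|R(x)|$. At a slow step, (A.8) gives $|R(y)|\le2\int_x^y(y-t)\kappa(t)\,dt$. Hence

$$|R(y)|\le C\min\{|R(x)|,G(x),\tilde\kappa(x)\}\le C\Psi(x).$$

In particular, $G$ and $\tilde\kappa$ are positive at $x$, so (A.10) applies to every earlier left step. The left steps have total length at most $c$. If the $i$th left step is slow, it therefore ends with $|R|\le C\rho^i$.

At most $2cC_1/\rho$ left steps have $C_1d>\rho/2$. Every other left step which is not slow multiplies $|R|$ by at most $\rho$. Starting from the last slow step, or from $t_0$ if there is none, one finds $|R|\le C\rho^L$ after $L$ left steps. This proves the bound for $L_-$.

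The right iterates lie in an interval of length $\frac12\le c$. After a reflection and a translation the same argument applies to them, since $\kappa$ and $G$ were defined without reference to $\mu_\pm$. ///

**Lemma 4.** *Let $K$ have endpoint order $\beta$, and put $m=\beta+1$. Suppose that $w,\theta\in(0,1)$ satisfy*

$$\sum_{j\ge0}w^j(j+\theta)^m<m\sum_{j\ge0}w^j(j+\theta)^{m-1}.\tag{A.11}$$

*Then $\liminf_{\varepsilon\to0}T_K(\varepsilon)/\log(1/\varepsilon)\ge2/\log(1/w)$.*

*Proof.* By continuity, $w$ may be taken rational. Let $\psi(v)=v^m$ and $\psi'(v)=mv^{m-1}$ for $v\ge0$, both being zero for $v<0$. For $x\ge0$ define

$$A_\infty(x)=\sum_{j\ge0}w^j\psi(j+\theta-x),\qquad a_\infty(x)=\sum_{j\ge0}w^j\psi'(j+\theta-x).$$

Both functions are multiplied by $w$ when $x$ is increased by 1, and both lie between positive multiples of $w^x$. The map $N_\infty(x)=x+A_\infty(x)/a_\infty(x)$ is nondecreasing, since $A_\infty$ is positive, decreasing and convex. By (A.11) there is a $\gamma>0$ such that $N_\infty(j)=j+1-\gamma$ for all integers $j\ge0$. The following property is obtained by induction.

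(P) Suppose that a sequence starts at 0, and that each of its steps from a point $x\in[0,k']$ is positive and at most $A_\infty(x)/a_\infty(x)+\gamma$. Then its $j$th term lies in $[0,j]$ for $j\le k'$.

Let the integer $k$ tend to infinity, and put $h=k^2$, $k'=k-\lceil\sqrt k\,\rceil$, $S=3(m+1)k$ and $\sigma=q(c)h^{-m}/m$. The functions $A$, $a$ and $B$ are now formed with bandwidth $h$. Masses will be normalized at the end, which does not affect the iteration.

Uniformly for $|s-x|=O(k)$, a unit mass of $\mu_-$ at $s-ch$ contributes

$$(1+o(1))\,\sigma\psi(s-x)\ \text{ to }A(x),\qquad(1+o(1))\,\sigma\psi'(s-x)\ \text{ to }f(x).$$

A unit mass of $\mu_+$ at $s+ch$ contributes in the same way to $B(x)$ and $f(x)$, with $x-s$ in place of $s-x$.

Let $\mu_-$ consist of the masses $w^j$ at $j+\theta-ch$ for $0\le j<k$, the mass $w^k$ at $S-ch$, and the mass $w^{2k}$ at 0. The last of these contributes $o(\sigma w^k)$ to $A$ and $a$ everywhere, and serves only to make 0 the PL quantile.

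Consider first the iteration $x\mapsto x+A(x)/a(x)$ from $t_0=0$. Since $k^mw^k=o(w^{k'})$, one has $A\sim\sigma A_\infty$ and $a\sim\sigma a_\infty$ uniformly on $[0,k']$. By (P), $t_j\le j$ for $j\le k'$, and the steps from these points have length $O(1)$.

The iterates cannot stay in $[0,k]$, because for fixed $k$ the step length is bounded below there. On $[k,3k]$ the mass at $S-ch$ dominates, and the step length is $(1+o(1))(S-x)/m>2k$. Hence there is a first step of length at least $2k$, say from $t_i$ to $y$. It satisfies

$$i>k',\qquad t_i\le3k,\qquad 2k\le y=O(k).$$

Now let $\mu_+$ consist of the masses $w^j$ at $y-j-\theta+ch$ for $0\le j<k$. These contribute nothing at points $x\le t_i$. The Newton–Raphson iterates for $R=B-A$ therefore begin with $t_0,\dots,t_i,y$.

Every $x\in[y-k',y]$ satisfies $x\ge k$, so that $A(x)$ and $a(x)$ are $O(\sigma k^mw^k)$. Uniformly on this interval,

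$$R(x)\sim\sigma A_\infty(y-x),\qquad f(x)\sim\sigma a_\infty(y-x).$$

By (P) again, the next $k'$ iterates remain in $[y-k',y]$. For large $k$, all the iterates considered have $|R|\ge\sigma w^k$, and there are more than $2k'$ of them.

The masses are rational and have a bounded sum. After normalization and a translation, they form the empirical distribution of an uncensored sample of positive lifetimes. Let $p$ be the proportion of the mass belonging to $\mu_-$, so that the starting point is $\hat Q_n(p)$. It follows that $T_K(\varepsilon)\ge2k'$ whenever $\varepsilon<c_0k^{-2m}w^k$, where $c_0>0$ does not depend on $k$. The largest such $k$ is asymptotic to $\log(1/\varepsilon)/\log(1/w)$. ///

**Proof of Theorem 2.** The upper bound in (i) is given by Theorem 1. Those in (ii) and (iii) follow from Lemma 3 and (A.4).

For the lower bounds, let $Y$ be geometric with $P(Y=j)=(1-w)w^j$, $j\ge0$. Its mean is $w/(1-w)$ and its variance is $w/(1-w)^2$.

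If $m=1$, condition (A.11) reads $EY+\theta<1$. This holds for small $\theta$ whenever $w<\frac12$.

If $m=2$, it reads $E(Y+\theta-1)^2<1$. With $\theta=1-EY$ this becomes $w<(1-w)^2$, that is, $w<\varphi^{-2}$.

For general $m$ and $w<1/e$,

$$\int_0^\infty w^t\,(t^m-mt^{m-1})\,dt=\Gamma(m+1)\,\frac{1-\log(1/w)}{[\log(1/w)]^{m+1}}<0.$$

Writing $t=j+\theta$ shows that (A.11) holds for some $\theta\in(0,1)$.

The three lower bounds follow from Lemma 4 on letting $w$ increase to $\frac12$, $\varphi^{-2}$ and $1/e$, respectively. ///

**Proof of Theorem 3.** Let $\ell=\log(1/\varepsilon)$, and let $\Lambda>0$ be a Lipschitz constant for $\eta$. All $o(\cdot)$ terms in the upper bound are uniform over samples and levels.

For $u\ge0$ one has $\eta(u)^2\le4+2\Lambda\int_0^u\eta$, so that $\bar W\le\exp\{-(\eta^2-4)/(2\Lambda)\}$. Differentiating $K=\eta\bar W$ gives $|K'|\le\eta K=\eta^2\bar W$ almost everywhere on $(0,\infty)$. Considering separately the cases $\eta\le C\sqrt\ell$ and $\eta>C\sqrt\ell$, with $C$ large, one obtains $|K'|\le C\sqrt\ell\,(K+\varepsilon)$. The same inequality then holds for $f$.

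At the start $x$ of a counted step, $f(x)\ge2|R(x)|>2\varepsilon$ by Lemma 2. By (A.3), every counted left or right step therefore satisfies

$$|R(y)|\le C\sqrt\ell\,d\,|R(x)|.$$

Thus only $O(\ell/\log\ell)$ of these steps have $d\le\ell^{-3/4}$. Steps on the same side do not overlap, so only $O(\ell^{7/8})$ of the others have an endpoint within $\ell^{1/8}$ of 0 or of $\xi$. These two classes include all counted right steps.

Let $L$ be the number of counted left steps which remain. By (A.4), it suffices to prove that $L\le(1+o(1))\ell$. Suppose that $L\ge1$, and let $[x',y']\subset[\ell^{1/8},\xi-\ell^{1/8}]$ be the smallest interval containing these steps.

The function $H=a/A$ is an average of the values $\eta(x-z)$, $z\le0$, with weights proportional to $\bar W(x-z)\,d\mu_-(z)$. Hence $2\le\eta(x)\le H(x)\le\eta(\infty)$. Since $A(y')\ge|R(y')|>\varepsilon$,

$$\int_{x'}^{y'}H=\log\frac{A(x')}{A(y')}\le\ell.\tag{A.12}$$

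For $x\in[x',y']$, the bound $H\ge2$ gives

$$B(x)\le B(\xi)=A(\xi)\le e^{-2\ell^{1/8}}A(x).$$

Also $K(x-z)\le2W(\xi-z)$ for every $z$, because $\xi-x\ge1$, and so $f(x)-a(x)\le2B(\xi)$. Each of the $L$ steps therefore has length $d=(1+o(1))/H(x)$.

If $\eta$ is bounded, then $H\sim\eta(\infty)$ uniformly on $[x',y']$. Each step contributes $1+o(1)$ to the integral in (A.12), and the bound on $L$ follows.

Suppose that $\eta$ is unbounded. The derivative $H'$ is the weighted mean of $\eta'(x-z)$ minus the weighted variance of $\eta(x-z)$, so $H'\le\Lambda$. The total increase of $\log H$ on $[x',y']$ is thus at most

$$\Lambda\int_{x'}^{y'}H^{-1}\le\Lambda\,\eta(x')^{-2}\,\ell=o(\ell).$$

Since $H(x')\le(1+o(1))\ell^{3/4}$ and $H\ge2$, the total decrease of $\log H$ is also $o(\ell)$. A step on which $\log H$ has total decrease $V$ contributes at least $d\,H(x)e^{-V}\ge1-o(1)-V$ to the integral in (A.12). Summation over the steps again gives $L\le(1+o(1))\ell$.

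For the lower bound, take $p=\frac12$ and two uncensored observations at 0 and $z$. As $z\to\infty$, each iterate converges to the corresponding term of the sequence

$$t_0=0,\qquad t_{j+1}=t_j+1/\eta(t_j),$$

and its absolute residual converges to $\bar W(t_j)/2$. This sequence tends to infinity, and

$$\log\frac{\bar W(t_j)}{\bar W(t_{j+1})}\le\frac{\eta(t_{j+1})}{\eta(t_j)}\longrightarrow1.$$

The limit is clear if $\eta$ is bounded, and otherwise the ratio is at most $1+\Lambda/\eta(t_j)^2$. Hence $\bar W(t_j)\ge e^{-(1+o(1))j}$, which gives $T_K(\varepsilon)\ge(1-o(1))\ell$ and completes the proof. ///

## REFERENCES

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, New York.

Clarke, B. R. (1986). Asymptotic theory for description of regions in which Newton–Raphson iterations converge to location M-estimators. *J. Statist. Plann. Inference* 15, 71–85.

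Dadush, D., Koh, Z. K., Natura, B. and Végh, L. A. (2020). An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

Giner, G. and Smyth, G. K. (2016). statmod: Probability calculations for the inverse Gaussian distribution. arXiv:1603.06687.

Kahan, W. (1979). No period two implies convergence, or why use tangents when secants will do? Memorandum UCB/ERL M79/61, University of California, Berkeley.

Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53, 457–481.

Karimireddy, S. P., Stich, S. U. and Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Nadaraya, E. A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* 9, 497–500.

Padgett, W. J. and Thombs, L. A. (1988). A smooth nonparametric quantile estimator from right-censored data. *Statist. Probab. Lett.* 7, 113–121.

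Peri, I. and Wunderlich, L. (2026). Numerical methods for lambda quantiles: robust evaluation and portfolio optimisation. arXiv:2605.06220.

Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Vol. 1. Kluwer, Boston.

Thorlund-Petersen, L. (2004). Global convergence of Newton's method on an interval. *Math. Methods Oper. Res.* 59, 91–110.
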